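# A direct proof of the causal limit for weighted energy-dissipation functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Mielke & Stefanelli that minimizers of weighted energy-dissipation functionals converge uniformly to the gradient flow. The setting is theirs: a Hilbert space, a bounded time interval, a proper, lower semicontinuous, $\lambda$-convex energy bounded from below, a square-integrable forcing, and an initial datum of finite energy. A single variation of the minimizer towards the solution bounds the error by an explicit multiple of $\varepsilon^{1/2}$ plus a multiple of the initial error. The proof needs no Euler equation, a priori estimate on the minimizers, regularization, time-discretization, or compactness.

*Mathematics Subject Classification.* 35K55, 49J40.

*Key words and phrases.* Variational principle, gradient flow, causal limit, error estimate.

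## 1. Introduction

Let $H$ be a real Hilbert space, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$, and let $0<T<\infty$. Throughout, the energy $\phi:H\to(-\infty,\infty]$ is proper, lower semicontinuous, bounded from below, and $\lambda$-convex for some $\lambda\in\mathbb R$. We set $\ell\doteq\max\{0,-\lambda\}$, so that $\phi+\frac\ell2|\cdot|^2$ is convex. Given $f\in L^2(0,T;H)$ and $u_0\in D(\phi)\doteq\{\phi<\infty\}$, we denote by $u\in H^1(0,T;H)$ the solution of the *gradient flow*

$$u'+\partial\phi(u)\ni f\quad\text{a.e. in }(0,T),\qquad u(0)=u_0. \tag{1.1}$$

Following Mielke & Ortiz [MO08], one approximates $u$ by minimizing the *weighted energy-dissipation* (WED) functional

$$I_\varepsilon(v)\doteq\int_0^T \mathrm e^{-s/\varepsilon}\Big(\frac12|v'|^2+\frac1\varepsilon\big(\phi(v)-(f,v)\big)\Big)\,\mathrm ds \tag{1.2}$$

over $K(u_{0\varepsilon})\doteq\{v\in H^1(0,T;H): v(0)=u_{0\varepsilon}\}$, where $u_{0\varepsilon}$ approximates $u_0$. Mielke & Stefanelli [MS11, Thm. 1.1] proved that the minimizers converge uniformly to $u$ in the *causal limit* $\varepsilon\to0$. They obtained the rate $\varepsilon^{1/2}$ for data such that

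$$\varepsilon^{-1/2}|u_{0\varepsilon}-u_0|+\varepsilon^{1/2}|\xi_{0\varepsilon}|\le c_0\quad\text{for some }\xi_{0\varepsilon}\in\partial\phi(u_{0\varepsilon}), \tag{1.3}$$

with $c_0$ independent of $\varepsilon$. The purpose of this note is to give a direct proof of their theorem in the following form. Here and below, $\|\cdot\|$ is the norm of $L^2(0,T;H)$.

**Theorem 1.1 (Convergence).** *Under the above assumptions, let $\varepsilon>0$ satisfy $16\varepsilon\ell\le1$ and let $u_{0\varepsilon}\in D(\phi)$. Then $I_\varepsilon$ has a unique minimizer $u_\varepsilon$ in $K(u_{0\varepsilon})$, and*

$$|u_\varepsilon(s)-u(s)|\le \mathrm e^{4\ell s}\Big(2|u_{0\varepsilon}-u_0|+5\varepsilon^{1/2}\|u'\|\Big)\qquad\forall s\in[0,T]. \tag{1.4}$$

*In particular, $u_\varepsilon\to u$ uniformly in $H$ whenever $u_{0\varepsilon}\to u_0$. Under (1.3) the error is $O(\varepsilon^{1/2})$.*

Note that no bound on the energy or the slope of $u_{0\varepsilon}$ is required. Section 4 recovers the rates in interpolation spaces and the convergence of approximate minimizers from [MS11]. It also covers data $u_0\in\overline{D(\phi)}$, and gives strong convergence in $H^1(0,T;H)$ when in addition $\phi(u_{0\varepsilon})\to\phi(u_0)$.

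The proof in [MS11] has three stages. First, Yosida regularization and maximal monotonicity show that $u_\varepsilon\in H^2(0,T;H)$ solves $-\varepsilon u_\varepsilon''+u_\varepsilon'+\partial\phi(u_\varepsilon)\ni f$. Second, a maximal regularity estimate for this equation is established by time-discretization. Third, the two equations are subtracted and tested by $w\doteq u_\varepsilon-u$ on $(0,t)$. The second stage is needed because the sharp cutoff at $0$ and $t$ produces the pointwise values $u_\varepsilon'(0)$ and $u_\varepsilon'(t)$.

We replace the sharp cutoff $\mathbf 1_{(0,t)}$ by the solution of

$$\varepsilon\eta'+\eta=\mathbf 1_{(0,t)},\qquad\eta(0)=0. \tag{1.5}$$

Since $\eta$ is Lipschitz continuous, the test becomes an admissible variation of $I_\varepsilon$, and the first stage is no longer needed. Because of (1.5), the terms containing $(w',w)$ add up to an exact derivative, and the remaining ones are controlled by $u'$ and $w$ alone. This removes the second stage.

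Let us place this argument in the literature. Elliptic regularization in time goes back to Lions, see [LM72], and was used in variational form by Ilmanen [Ilm94]. Comparing $u_\varepsilon$ directly with $u$ is the idea of [MS11, Subsect. 4.2]. The variation in Lemma 3.1 is due to Bögelein, Duzaar, & Marcellini [BDM14], whose method is the closest to ours. They use it for convex integral functionals, and combine it with a priori bounds and a compactness argument to construct variational solutions. Equation (1.5) is the familiar exponential mollification in time, see Landes [Lan81], and the weighted maximum in Subsection 3.2 is Bielecki's device [Bie56]. Our contribution is to take the solution itself as the comparison curve and (1.5) as the cutoff, which turns that variation into an error estimate.

A different route, based on inner variations and the value function, was developed in metric spaces by Rossi, Savaré, Segatti, & Stefanelli [RSSS19] and by Gobbino & Quattrocchi [GQ26]. It reaches energies far beyond those considered here. It requires compactness of bounded subsets of sublevels and gives convergence along subsequences.

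## 2. Preliminaries

**2.1. $\lambda$-convexity.** The subdifferential in (1.1) is $\partial\phi=\partial\big(\phi+\frac\ell2|\cdot|^2\big)-\ell\,\mathrm{id}$. The convexity of $\phi+\frac\ell2|\cdot|^2$ gives, for $x,y\in D(\phi)$, $r\in[0,1]$, and $\xi\in\partial\phi(y)$,

$$\phi\big((1-r)x+ry\big)\le(1-r)\phi(x)+r\phi(y)+\frac\ell2r(1-r)|x-y|^2, \tag{2.1}$$

$$\phi(y)-\phi(x)\le(\xi,y-x)+\frac\ell2|x-y|^2. \tag{2.2}$$

**2.2. The gradient flow.** As in [MS11], we rely on the classical well-posedness of (1.1), see [Bre73, Ch. III]: *for every $u_0\in D(\phi)$ there is a unique solution $u\in H^1(0,T;H)$*. This defines the limit in Theorem 1.1, and its proof uses nothing else about $u$.

Two further classical facts from [Bre73, Ch. III] enter in Section 4 only. The first is the energy identity

$$\|u'\|^2+\phi(u(T))=\phi(u_0)+\int_0^T(f,u'),\quad\text{whence}\quad\|u'\|^2\le2\big(\phi(u_0)-\inf\phi\big)+\|f\|^2. \tag{2.3}$$

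The second is that two solutions with the same $f$ satisfy

$$|u_1(s)-u_2(s)|\le\mathrm e^{\ell s}|u_1(0)-u_2(0)|. \tag{2.4}$$

**2.3. The minimum problem.** The next statement is essentially [MS11, Prop. 2.1]. We include a proof, based on a weighted Poincaré inequality as in [RSSS19, Subsect. 2.5].

**Proposition 2.1 (Existence and uniqueness).** *Let $16\varepsilon\ell\le1$ and $u_{0\varepsilon}\in D(\phi)$. Then $I_\varepsilon$ has a unique minimizer in $K(u_{0\varepsilon})$. The minimal value $\mu$ is finite and, for all $v_1,v_2\in K(u_{0\varepsilon})$,*

$$\int_0^T\mathrm e^{-s/\varepsilon}|v_1'-v_2'|^2\le8\big(I_\varepsilon(v_1)+I_\varepsilon(v_2)-2\mu\big). \tag{2.5}$$

*Proof.* The infimum $\mu$ is finite: the constant curve has finite value, $\phi$ is bounded from below, and the quadratic term dominates the linear one. Let $v_1,v_2$ have finite value and set $z\doteq v_1-v_2$. As $z(0)=0$,

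$$0\le\mathrm e^{-T/\varepsilon}|z(T)|^2=\int_0^T\mathrm e^{-s/\varepsilon}\Big(2(z',z)-\frac{|z|^2}\varepsilon\Big)\le\int_0^T\mathrm e^{-s/\varepsilon}\Big(2\varepsilon|z'|^2-\frac{|z|^2}{2\varepsilon}\Big).$$

Thus $\int_0^T\mathrm e^{-s/\varepsilon}|z|^2\le4\varepsilon^2\int_0^T\mathrm e^{-s/\varepsilon}|z'|^2$. Together with the parallelogram identity and (2.1), this gives

$$\mu\le I_\varepsilon\Big(\frac{v_1+v_2}2\Big)\le\frac{I_\varepsilon(v_1)+I_\varepsilon(v_2)}2-\frac{1-4\varepsilon\ell}8\int_0^T\mathrm e^{-s/\varepsilon}|z'|^2,$$

and (2.5) follows. Hence every minimizing sequence is Cauchy in $H^1(0,T;H)$. Its limit is a minimizer by Fatou's lemma, and (2.5) gives uniqueness. ∎

## 3. Proof of Theorem 1.1

**3.1. Key inequality.** Let $u_\varepsilon$ be the minimizer given by Proposition 2.1, and set $w\doteq u_\varepsilon-u$.

**Lemma 3.1 (Variation towards the solution).** *For every Lipschitz function $\eta:[0,T]\to[0,\infty)$ with $\eta(0)w(0)=0$,*

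$$\int_0^T\Big(\varepsilon\big(u_\varepsilon',(\eta w)'\big)+\eta\,(w',w)\Big)\le\ell\int_0^T\eta|w|^2. \tag{3.1}$$

*Proof.* Put $\theta(s)\doteq\mathrm e^{s/\varepsilon}\eta(s)$ and take $\delta>0$ so small that $\delta\theta\le1$. The curve

$$v\doteq u_\varepsilon-\delta\theta w=(1-\delta\theta)u_\varepsilon+\delta\theta u$$

belongs to $K(u_{0\varepsilon})$. Almost everywhere we have $\phi(u_\varepsilon)<\infty$ and $f-u'\in\partial\phi(u)$. Hence (2.1) and (2.2) give

$$\phi(v)-\phi(u_\varepsilon)\le\delta\theta\Big(\phi(u)-\phi(u_\varepsilon)+\frac\ell2|w|^2\Big)\le\delta\theta\Big((u'-f,w)+\ell|w|^2\Big).$$

Since $-(f,v-u_\varepsilon)=\delta\theta(f,w)$, the forcing cancels in $I_\varepsilon(v)-I_\varepsilon(u_\varepsilon)$. By minimality,

$$0\le\frac\varepsilon\delta\big(I_\varepsilon(v)-I_\varepsilon(u_\varepsilon)\big)\le\int_0^T\mathrm e^{-s/\varepsilon}\Big(-\varepsilon\big(u_\varepsilon',(\theta w)'\big)+\frac{\varepsilon\delta}2|(\theta w)'|^2+\theta(u',w)+\ell\theta|w|^2\Big).$$

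Let $\delta\to0$ and insert $\varepsilon\mathrm e^{-s/\varepsilon}(\theta w)'=\varepsilon(\eta w)'+\eta w$ to obtain (3.1). ∎

**3.2. Proof of Theorem 1.1.** Let $t\in[0,T]$ be a maximum point of $s\mapsto\mathrm e^{-4\ell s}|w(s)|$. Set $m\doteq|w(t)|$ and $a\doteq\varepsilon^{1/2}\|u'\|$. Then

$$|w(s)|\le m\,\mathrm e^{4\ell(s-t)}\qquad\forall s\in[0,T], \tag{3.2}$$

so it suffices to show that $m\le2|w(0)|+5a$.

We apply Lemma 3.1 to the solution of (1.5), namely

$$\eta(s)\doteq\begin{cases}1-\mathrm e^{-s/\varepsilon}&\text{for }s\le t,\\ (1-\mathrm e^{-t/\varepsilon})\,\mathrm e^{-(s-t)/\varepsilon}&\text{for }s\ge t.\end{cases}$$

As $u_\varepsilon'=w'+u'$, the integrand on the left of (3.1) equals

$$(\eta+\varepsilon\eta')(w',w)+\varepsilon\eta\big(|w'|^2+(u',w')\big)+\varepsilon\eta'(u',w).$$

By (1.5), the first term integrates to $\frac12m^2-\frac12|w(0)|^2$. The second is at least $-\frac\varepsilon4|u'|^2$, because $0\le\eta\le1$. Therefore

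$$\frac12m^2\le\frac12|w(0)|^2+\frac14a^2+\|u'\|\,\|\varepsilon\eta'w\|+\ell\int_0^T\eta|w|^2. \tag{3.3}$$

It remains to bound the last two terms. On $(0,t)$ we have $\varepsilon\eta'=\mathrm e^{-s/\varepsilon}$ and $|w|\le m$. On $(t,T)$ we have $|\varepsilon\eta'|=\eta\le\mathrm e^{-(s-t)/\varepsilon}$, while (3.2) and $16\varepsilon\ell\le1$ give $|w|^2\le m^2\mathrm e^{(s-t)/(2\varepsilon)}$. Using also (3.2) on $(0,t)$, we find

$$\|\varepsilon\eta'w\|^2\le m^2\Big(\int_0^t\mathrm e^{-2s/\varepsilon}\,\mathrm ds+\int_t^\infty\mathrm e^{-3(s-t)/(2\varepsilon)}\,\mathrm ds\Big)\le\frac76\,\varepsilon m^2,$$

$$\ell\int_0^T\eta|w|^2\le m^2\Big(\int_0^t\ell\,\mathrm e^{8\ell(s-t)}\,\mathrm ds+\int_t^\infty\ell\,\mathrm e^{-(s-t)/(2\varepsilon)}\,\mathrm ds\Big)\le\Big(\frac18+2\varepsilon\ell\Big)m^2\le\frac14m^2.$$

By Young's inequality, $\|u'\|\,\|\varepsilon\eta'w\|\le(7/6)^{1/2}am\le\frac18m^2+\frac73a^2$. Hence (3.3) yields

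$$m^2\le4|w(0)|^2+\frac{62}3a^2\le\big(2|w(0)|+5a\big)^2.$$

This proves (1.4). ∎

## 4. Extensions and comments

In this section $\varepsilon\to0$, so that $16\varepsilon\ell\le1$ may be assumed. We always take $u_{0\varepsilon}\in D(\phi)$ with $u_{0\varepsilon}\to u_0$, and $c$ denotes constants independent of $\varepsilon$.

**4.1. Finer topologies.** A second choice of $\eta$ in Lemma 3.1 controls the time derivatives. Strong convergence in $H^1(0,T;H)$ was left open in [MS11, Subsect. 5.4]. We obtain it when the initial energies converge, in particular for $u_{0\varepsilon}=u_0$.

**Proposition 4.1 (Derivatives).** *If $\phi(u_{0\varepsilon})$ is bounded, then $u_\varepsilon$ is bounded in $H^1(0,T;H)$. If $\phi(u_{0\varepsilon})\to\phi(u_0)$, then $u_\varepsilon\to u$ strongly in $H^1(0,T;H)$.*

*Proof.* Let $\tilde u_\varepsilon$ solve (1.1) with initial datum $u_{0\varepsilon}$, and now put $w\doteq u_\varepsilon-\tilde u_\varepsilon$. By (2.3), $\|\tilde u_\varepsilon'\|$ is bounded. Theorem 1.1, with $u_{0\varepsilon}$ in place of $u_0$, shows that $w\to0$ uniformly.

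As $w(0)=0$, we may take $\eta(s)=\mathrm e^{-2\ell s}$ in Lemma 3.1, applied with $\tilde u_\varepsilon$ in place of $u$. For this choice,

$$\int_0^T\eta\big((w',w)-\ell|w|^2\big)=\frac12\eta(T)|w(T)|^2\ge0.$$

Set $z\doteq w'-2\ell w$ and $g\doteq\tilde u_\varepsilon'+2\ell w$, so that $(\eta w)'=\eta z$ and $u_\varepsilon'=z+g$. Then (3.1) gives

$$\int_0^T\eta|z|^2\le-\int_0^T\eta\,(g,z). \tag{4.1}$$

Since $\|g\|$ is bounded, so are $\|z\|$ and $\|u_\varepsilon'\|$. This proves the first claim.

Assume now that $\phi(u_{0\varepsilon})\to\phi(u_0)$. By (2.4), $\tilde u_\varepsilon\to u$ uniformly, and hence $\tilde u_\varepsilon'\to u'$ weakly in $L^2(0,T;H)$. The identity in (2.3) and the lower semicontinuity of $\phi$ give $\limsup\|\tilde u_\varepsilon'\|\le\|u'\|$. Thus $\tilde u_\varepsilon'$ and $g$ converge strongly to $u'$. On the other hand, $z\to0$ weakly, because $z$ is bounded and $w\to0$ uniformly. By (4.1), $z\to0$ strongly, and so $u_\varepsilon'=z+g\to u'$ strongly. ∎

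The rates of [MS11, Thm. 5.1 and Cor. 5.2] follow at once.

**Corollary 4.2 (Rates in interpolation spaces).** *Assume (1.3) and let $0<\sigma<1$. Then*

$$\|u_\varepsilon-u\|_{(C([0,T];H),H^1(0,T;H))_{\sigma,1}}+\|u_\varepsilon-u\|_{H^\sigma(0,T;H)}\le c\,\varepsilon^{(1-\sigma)/2}.$$

*Proof.* By (2.2) and (1.3), $\phi(u_{0\varepsilon})\le\phi(u_0)+c_0^2(1+\varepsilon\ell/2)$. Hence $u_\varepsilon-u$ is bounded in $H^1(0,T;H)$ by Proposition 4.1, and is $O(\varepsilon^{1/2})$ in $C([0,T];H)$ by Theorem 1.1. Apply the interpolation inequality [BL76, Ch. 3]

$$\|v\|_{(X_0,X_1)_{\sigma,q}}\le c\|v\|_{X_0}^{1-\sigma}\|v\|_{X_1}^\sigma\qquad\forall v\in X_0\cap X_1,$$

and recall that $H^\sigma=(L^2,H^1)_{\sigma,2}$. ∎

**4.2. Initial data of infinite energy.** For $y\in D(\phi)$, let $u^y$ be the solution of (1.1) starting from $y$. If $u_0\in\overline{D(\phi)}$, the solution $u$ is the uniform limit of $u^y$ as $y\to u_0$, and (2.4) remains valid.

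**Corollary 4.3 (Weaker assumptions on $u_0$).** *If $u_0\in\overline{D(\phi)}$ and $D(\phi)\ni u_{0\varepsilon}\to u_0$, then $u_\varepsilon\to u$ uniformly in $H$.*

*Proof.* Apply Theorem 1.1 to $u^y$ and use (2.4) to get

$$\max_{[0,T]}|u_\varepsilon-u|\le\mathrm e^{4\ell T}\Big(2|u_{0\varepsilon}-u_0|+3|y-u_0|+5\varepsilon^{1/2}\|(u^y)'\|\Big).$$

Let first $\varepsilon\to0$ and then $y\to u_0$. ∎

**4.3. Approximate minimizers.** The following contains [MS11, Thm. 5.4], where $\alpha_\varepsilon=o(\varepsilon^2\mathrm e^{-T/\varepsilon})$ is assumed.

**Corollary 4.4 (Convergence of approximate minimizers).** *Let $v_\varepsilon\in K(u_{0\varepsilon})$ satisfy $I_\varepsilon(v_\varepsilon)\le I_\varepsilon(u_\varepsilon)+\alpha_\varepsilon$, with $\varepsilon\,\mathrm e^{T/\varepsilon}\alpha_\varepsilon\to0$. Then $v_\varepsilon\to u$ uniformly in $H$.*

*Proof.* By the Cauchy–Schwarz inequality and (2.5),

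$$\max_{[0,T]}|v_\varepsilon-u_\varepsilon|^2\le\int_0^T\mathrm e^{s/\varepsilon}\,\mathrm ds\int_0^T\mathrm e^{-s/\varepsilon}|v_\varepsilon'-u_\varepsilon'|^2\,\mathrm ds\le8\varepsilon\,\mathrm e^{T/\varepsilon}\alpha_\varepsilon.$$

The claim follows from Theorem 1.1. ∎

## References

[BDM14] V. Bögelein, F. Duzaar, and P. Marcellini. Existence of evolutionary variational solutions via the calculus of variations. *J. Differential Equations*, 256(12):3912–3942, 2014.

[Bie56] A. Bielecki. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci. Cl. III*, 4:261–264, 1956.

[BL76] J. Bergh and J. Löfström. *Interpolation spaces. An introduction.* Springer, Berlin, 1976.

[Bre73] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam, 1973.

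[GQ26] M. Gobbino and F. Quattrocchi. On the elliptic regularization of maximal slope curves. Preprint arXiv:2611.08377, 2026.

[Ilm94] T. Ilmanen. Elliptic regularization and partial regularity for motion by mean curvature. *Mem. Amer. Math. Soc.*, 108(520), 1994.

[Lan81] R. Landes. On the existence of weak solutions for quasilinear parabolic initial-boundary value problems. *Proc. Roy. Soc. Edinburgh Sect. A*, 89:217–237, 1981.

[LM72] J.-L. Lions and E. Magenes. *Non-homogeneous boundary value problems and applications*, volume 1. Springer, New York, 1972.

[MO08] A. Mielke and M. Ortiz. A class of minimum principles for characterizing the trajectories and the relaxation of dissipative systems. *ESAIM Control Optim. Calc. Var.*, 14:494–516, 2008.

[MS11] A. Mielke and U. Stefanelli. Weighted energy-dissipation functionals for gradient flows. *ESAIM Control Optim. Calc. Var.*, 17(1):52–85, 2011. Statement numbers refer to WIAS Preprint 1400, 2009.

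[RSSS19] R. Rossi, G. Savaré, A. Segatti, and U. Stefanelli. Weighted Energy-Dissipation principle for gradient flows in metric spaces. *J. Math. Pures Appl.*, 127:1–66, 2019.
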